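# A short convergence proof for a two-step adaptive method with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Torkashvand's convergence theorem for a three-parameter, derivative-free method with memory. Let $\alpha$ be a simple zero of a real function $f$, let the starting point be close to $\alpha$, and let the initial Steffensen parameter be nonzero. If $m$ previous iterations are stored and $f\in C^{3m+3}$, the $R$-order is at least the root $r_m\in(4,8)$ of $r^{m+1}(8-r)=3r+4$. For $m=1,2,3,4$ the rounded values are $7.53113$, $7.94449$, $7.99315$ and $7.99915$. If all iterations are stored and $f\in C^\infty$, the $R$-order is at least $8$. The proof uses three exact error identities, one estimate of Lagrange's formula, and induction. It needs no symbolic computation and treats all memory depths together.

**Keywords.** Nonlinear equations, Methods with memory, Self-accelerating parameter, Divided differences, $R$-order.

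**2010 Mathematics Subject Classification.** 65H05, 41A25.

## 1. Introduction

A method with memory for $f(x)=0$ reuses old function values to raise its order without new evaluations. An early example is Traub's method [11], of order $1+\sqrt2$:

$$\lambda_k=-\frac1{f[x_k,x_{k-1}]},\qquad w_k=x_k+\lambda_kf(x_k),\qquad x_{k+1}=x_k-\frac{f(x_k)}{f[x_k,w_k]}.\tag{1.1}$$

Sidi [8] analysed the iteration

$$x_{k+1}=x_k-\frac{f(x_k)}{N'(x_k)},\tag{1.2}$$

where $N$ interpolates $f$ at a fixed number of recent iterates. Its order tends to $2$ as that number grows; see Cassel [2] for related schemes. Brent, Winograd and Wolfe [1] showed that order $2$ per function value is the worst-case limit. Džunić [4] and Lotfi et al. [6] used interpolation to update the parameters of two-step methods.

Torkashvand [9] extended the method of [6] to three parameters and arbitrarily long memory. His main result, Theorem 3.2 of [9], expresses the $R$-order through a system of three equations, and his Theorem 3.4 evaluates it for three memory depths. The argument combines a computer-algebra expansion of the error with a lemma whose proof is referred to [10]. It then assumes that the three error sequences have orders and matches exponents. The case of one stored iteration is also treated by Herzberger's matrix method [5].

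In this work we prove these theorems directly, including the convergence of the iteration and the existence of every step. Two ideas are borrowed. That a new error is controlled by a product of earlier errors is the classical principle of interpolatory iteration [11]. Writing the error exactly in divided differences is the standard treatment of the secant method, and Sidi's analysis of (1.2) is the closest model for ours. The simplification comes from doing this for all three substeps and then verifying the exponents by induction. Our interpolation estimate also allows the number of nodes to grow while the smoothness of $f$ stays fixed.

Section 2 contains the error identities and the interpolation estimate. Section 3 proves the main theorem. Section 4, which the main proof does not use, shows that the finite-memory orders are exact under a nondegeneracy condition and compares the two proofs. Section 5 concludes.

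## 2. Without- and With-Memory Methods

Throughout, $f$ is a real function of class at least $C^6$ on an open interval $I$, and $\alpha\in I$ is a simple zero. The methods commute with translations, so we take $\alpha=0$. Each iterate is then its own error. Put $a_i=f^{(i)}(0)/i!$, so that $a_1\neq0$, and fix a compact interval $J\subset I\cap(-1,1)$ centred at $0$.

If a computed point equals the root, the iteration stops, and we disregard this case. A sequence has *$R$-order at least $p$* if, for each $r\in(1,p)$, there is $\theta\in(0,1)$ with $|x_k|\le\theta^{r^k}$ for all large $k$ (see [7, Chapter 9]).

We use the standard properties of divided differences [3]. In particular, a divided difference of order $i$ equals $f^{(i)}(\xi)/i!$ for some $\xi$ between its nodes. Hence

$$f[t_0,\dots,t_i]=a_i+O(\rho)\qquad\text{if } i\le3 \text{ and } t_0,\dots,t_i\in[-\rho,\rho]\subset J.\tag{2.1}$$

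### 2.1. Without-Memory Methods

In Newton form, one iteration $x\mapsto x^+$ of the three-parameter scheme [9, (2.13)] reads

$$\begin{cases}w=x+\lambda f(x),\\[2pt] y=x-f(x)/A,& A=f[x,w]+\gamma f(w),\\[2pt] x^+=y-f(y)/B,& B=f[y,w]+(y-w)f[x,w,y]+\beta(y-x)(y-w).\end{cases}\tag{2.2}$$

**Lemma 2.1.** *Each step of (2.2), when defined, satisfies the corresponding identity below:*

$$\begin{aligned}w&=x\,\big(1+\lambda f[x,0]\big),\\ Ay&=xw\,\big(f[x,w,0]+\gamma f[w,0]\big),\\ Bx^+&=xwy\,\big(\beta-f[x,w,y,0]\big)+y^2\big(f[x,w,y]+\beta(y-x-w)\big).\end{aligned}\tag{2.3}$$

*Proof.* Since $f(t)=tf[t,0]$, we get the first identity, together with $Ay=x(A-f[x,0])$ and $Bx^+=y(B-f[y,0])$. Now substitute the Newton expansions

$$f[x,0]=f[x,w]-wf[x,w,0],\qquad f[y,0]=f[y,w]-wf[x,w,y]+xwf[x,w,y,0].\qquad\square$$

### 2.2. With-Memory Methods

By (2.3), the parameters should approximate $-1/a_1$, $-a_2/a_1$ and $a_3$. Methods with memory obtain these numbers by interpolation.

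For $0<c\le\frac12$, call a finite set $Z\subset J\setminus\{0\}$ *$c$-separated* if $|u-v|\ge c\max(|u|,|v|)$ for all distinct $u,v\in Z$. This property survives when we add a nonzero point whose modulus is at most half that of every point of $Z$.

**Lemma 2.2.** *Let $1\le j\le3$, $j<s\le n$ and $f\in C^s(I)$. Let $N$ interpolate $f$ on a $c$-separated set $Z$ of $n$ points. Suppose that $j$ of these points have modulus at most $\rho$ and the others have modulus at least $2\rho$. Let $H$ be the product of the moduli of any $s-j$ of the latter. Then*

$$\left|\frac{N^{(i)}(t)}{i!}-a_i\right|\le L^n\max(H,\rho)\qquad(1\le i\le j,\ |t|\le\rho),$$

*where $L\geq1$ depends only on $f$, $s$ and $c$.*

*Proof.* Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $s-1$, so that $|f(u)-T(u)|\le K|u|^s$ on $J$. The polynomial $N-T$ has degree less than $n$ and interpolates $f-T$. For complex $|t|\le2\rho$, Lagrange's formula gives

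$$|N(t)-T(t)|\le K\sum_{u\in Z}|u|^s\prod_{v\ne u}\frac{|t-v|}{|u-v|}\le K\Big(\frac2c\Big)^n\sum_{u\in Z}|u|^s\prod_{v\in Z}\frac{\max(2\rho,|v|)}{\max(|u|,|v|)},$$

since the inserted factor $v=u$ is at least $1$.

Consider the $s$ factors belonging to the $j$ small points and the points of $H$. Their numerators multiply to $(2\rho)^jH$, and their denominators multiply to at least $|u|^s$. Every other factor is at most $1$. Therefore

$$|N(t)-T(t)|\le nK(2/c)^n(2\rho)^jH.$$

For $|t|\le\rho$, Cauchy's estimate on the disc of radius $\rho$ about $t$ gives $|(N-T)^{(i)}(t)|/i!\le 8nK(2/c)^nH$. Finally, $T^{(i)}(t)/i!=a_i+O(\rho)$. $\square$

## 3. Adaptive Methods

Fix a memory depth $m\in\{1,2,\dots,\infty\}$ and real numbers $\lambda_0\ne0$, $\gamma_0$, $\beta_0$. At iteration $k\ge1$ the stored points are

$$M_k=\{x_i,w_i,y_i:\ \max(0,k-m)\le i<k\}.$$

Let $P_1,P_2,P_3$ interpolate $f$ on $M_k\cup\{x_k\}$, $M_k\cup\{x_k,w_k\}$ and $M_k\cup\{x_k,w_k,y_k\}$, respectively. The adaptive method performs (2.2) with

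$$\lambda_k=-\frac1{P_1'(x_k)},\qquad\gamma_k=-\frac{P_2''(w_k)}{2P_2'(w_k)},\qquad\beta_k=\frac{P_3'''(y_k)}6.\tag{3.1}$$

For $m=\infty$ this is method (3.1) of [9]. For $m=2,3,4$ it gives methods (3.12)–(3.14) there.

**Lemma 3.1.** *Let $q$ be an integer with $1\le q\le m$, and let $f\in C^{3q+3}(I)$. For $k\ge q$ put*

$$h_k=\max\Big(|x_k|,\ \prod_{i=1}^q|x_{k-i}w_{k-i}y_{k-i}|\Big).$$

*There is $C\geq1$, depending only on $f$, $q$ and $c$, with the following property. If $M_k$ is $c$-separated, its points have modulus at least $2|x_k|$, and $C^kh_k\le\frac12$, then iteration $k$ is well defined and*

$$|w_k|\le C^kh_k|x_k|,\qquad|y_k|\le C^kh_k|x_kw_k|,\qquad|x_{k+1}|\le C^kh_k|x_kw_ky_k|.\tag{3.2}$$

*Proof.* We drop the index $k$. We apply Lemma 2.2 to $P_j$ with $\rho=|x|$, $s=3q+j$ and $n\le 3k+3\le6k$, taking for $H$ the product in $h$. Its error bound is then at most $\eta=L^{6k}h$, where $L$ serves for all three values of $j$. Also $|x|\le\eta$.

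Suppose that $\eta\le\eta_0$, a sufficiently small constant. Using (2.1) and (2.3), we obtain the following in turn, with constants independent of $k$.

1. We have $P_1'(x)=a_1+O(\eta)$, so $\lambda=-1/a_1+O(\eta)$ and $w=O(\eta x)$. Thus $|w|\le|x|/2$, and Lemma 2.2 applies to $P_2$.
2. We have $P_2'(w)=a_1+O(\eta)$, $\gamma=-a_2/a_1+O(\eta)$ and $A=a_1+O(\eta)$, so $y=O(\eta xw)$. Thus $|y|\le|w|/2$, and Lemma 2.2 applies to $P_3$.
3. We have $\beta=a_3+O(\eta)$ and $B=a_1+O(\eta)$, so $x^+=O(\eta xwy)+O(y^2)=O(\eta xwy)$.

The nodes are distinct and no denominator vanishes. Take $C=L^6C'$, where $C'$ exceeds $1$, $1/\eta_0$ and the constants in the bounds for $w$, $y$ and $x^+$. $\square$

For an integer $q\ge1$, the system of [9, Theorem 3.2] is

$$r^qp_1=S,\quad r^qp_2=2S,\quad r^{q+1}=4S,\qquad S=(1+p_1+p_2)(1+r+\dots+r^{q-1})+r^q.\tag{3.3}$$

For $r>0$ it is equivalent to $p_1=r/4$, $p_2=r/2$ and

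$$\sigma_q(r)=\frac r4-1,\qquad\text{where}\quad\sigma_q(r)=\Big(1+\frac{3r}4\Big)\sum_{i=1}^qr^{-i}.\tag{3.4}$$

The function $\sigma_q$ is decreasing, $\sigma_q(4)>0$, and $\sigma_q(8)=1-8^{-q}<1$. So (3.4) has exactly one positive root $r_q$, and $4<r_q<8$.

**Theorem 3.2.** *Let $\alpha$ be a simple zero of $f\in C^6(I)$, and let $\lambda_0\neq0$. For every $x_0$ sufficiently close to $\alpha$, the method (2.2), (3.1) is well defined and converges to $\alpha$.*

*For each such $x_0$ and each integer $q$ with $1\le q\le m$ and $f\in C^{3q+3}(I)$, the $R$-order is at least the solution $r_q$ of (3.3). More precisely, for every $r\in(4,r_q)$ there is $\theta\in(0,1)$ such that, for all $k$,*

$$|x_k-\alpha|\le\theta^{r^k},\qquad|w_k-\alpha|\le\theta^{(r/4)r^k},\qquad|y_k-\alpha|\le\theta^{(r/2)r^k}.\tag{3.5}$$

*Proof.* **Convergence.** Put $\delta=|x_0|$. We show that, for small $\delta$ and all $k\ge1$,

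$(*)$ the points computed before $x_k$ form a $c$-separated set, their moduli are at least $2|x_k|$, and $|x_k|\le\delta^{2^k}$.

As $\delta\to0$, we have $w_0=O(\delta)$ and $|w_0-x_0|\sim|\lambda_0a_1|\delta$. So $\{x_0,w_0\}$ is $c$-separated for some $c$ independent of $x_0$. Since $A,B\to a_1$, the identities (2.3) give $y_0=O(x_0w_0)$ and $x_1=O(x_0w_0y_0)$. This proves $(*)$ for $k=1$.

Take $C$ from Lemma 3.1 with $q=1$, and require $C\delta\le\frac12$. If $(*)$ holds up to $k$, then

$$h_k\le|x_{k-1}|\le\delta^{2^{k-1}}\le\delta^k,\tag{3.6}$$

so $C^kh_k\le\frac12$. By (3.2), each of $w_k,y_k,x_{k+1}$ has at most half the modulus of the point before it, and $|x_{k+1}|\le|x_k|^2$. Thus $(*)$ holds for $k+1$.

**Order.** Now use Lemma 3.1 with the given $q$. Fix $r\in(4,r_q)$ and put

$$\nu=\frac r4-1,\qquad\mu=\min\big(1,\sigma_q(r)\big).$$

Then $0<\nu<\mu$. The bound (3.6) holds for this $q$ too, so $h_k$ decays faster than any geometric sequence. Hence there is $k_0\ge q$ with

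$$C^kh_k\le h_k^{\nu/\mu}\le\tfrac12\qquad(k\ge k_0).$$

All the points have modulus less than $1$, so we can choose $\theta<1$ such that (3.5) holds for $k\le k_0$.

Suppose that $k\ge k_0$ and that the bounds (3.5) hold for all points up to and including $x_k$. The product in $h_k$ is then at most $\theta^{\sigma_q(r)r^k}$. Therefore $h_k\le\theta^{\mu r^k}$ and $C^kh_k\le\theta^{\nu r^k}$. By (3.2), the moduli of $w_k$, $y_k$ and $x_{k+1}$ are bounded by powers of $\theta^{r^k}$ with the respective exponents

$$\nu+1=\frac r4,\qquad\nu+1+\frac r4=\frac r2,\qquad\nu+1+\frac r4+\frac r2=r.$$

These are the next three bounds in (3.5), and the induction is complete. $\square$

**Remark 3.3.** For finite $m$, the formulas in [9] prescribe the parameters only from $k=m$ onward. Before that, we have used all available points. One may instead keep $\lambda_0,\gamma_0,\beta_0$ for $k<m$. The argument for the initial iteration then applies to each of these finitely many iterations, and the induction for $(*)$ starts at $k=m$.

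**Theorem 3.4.** *Let $\alpha$ be a simple zero of $f$, let $\lambda_0\ne0$, and let $x_0$ be sufficiently close to $\alpha$.*

*(a) If $m$ is finite and $f\in C^{3m+3}(I)$, the $R$-order is at least $r_m$. Rounded to five decimals,*

$$r_1=\tfrac12(7+\sqrt{65})\approx7.53113,\qquad r_2\approx7.94449,\qquad r_3\approx7.99315,\qquad r_4\approx7.99915.$$

*(b) If $m=\infty$ and $f\in C^\infty(I)$, the $R$-order is at least $8$. Since an iteration uses three function values, the efficiency index is at least $8^{1/3}=2$.*

*Proof.* Summing the geometric series in (3.4) gives

$$r_q^{\,q+1}(8-r_q)=3r_q+4,$$

from which the listed values are computed. Part (a) is Theorem 3.2 with $q=m$. For (b), Theorem 3.2 applies to the same sequence with every $q$, and $0<8-r_q<28\cdot4^{-q-1}\to0$. $\square$

## 4. Exact Orders and Comparisons

The orders above are lower bounds, as are the conclusions reached in the proof of [9, Theorem 3.4]. The same identities show when equality holds.

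**Proposition 4.1.** *Let $m$ be finite and $f\in C^\infty(I)$, and suppose that*

$$a_{3m+1}\,a_{3m+2}\,(a_2a_{3m+2}-a_1a_{3m+3})\ne0,$$

*as is the case for $f(t)=e^t-1$. Then every nonterminating sequence $\{x_k\}$ in Theorem 3.2 has $R$-order exactly $r_m$.*

*Proof.* Put $G_k=\prod_{v\in M_k}(-v)$ and $\tau_k=|x_k/G_k|$. As in [8], we first control this ratio. By (3.2) with $q=m$, for large $k$,

$$\tau_{k+1}\le C^k|x_{k-m}w_{k-m}y_{k-m}|\,(1+\tau_k)=o(1)(1+\tau_k).$$

Hence $\tau_k\to0$. Dropping the index, we have $x=o(G)$, and so $x=o(v)$ for every stored point $v$.

Let $Z$ be the node set of $P_j$ and let $\omega(t)=\prod_{v\in Z}(t-v)$. For $|t|\le|x|$ we have $\omega^{(j)}(t)/j!\sim G$, while $\omega$ and its derivatives of order less than $j$ are $o(G)$. Leibniz's rule applied to $f(t)-P_j(t)=f[Z,t]\,\omega(t)$ gives

$$P_j^{(j)}(t)/j!=a_j-a_{3m+j}G+o(G),\qquad P_2'(w)=a_1+o(G).$$

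Substitution in (2.3), using (2.1), yields

$$w\sim-\frac{a_{3m+1}}{a_1}Gx,\qquad y\sim\frac{a_{3m+2}}{a_1}Gxw,\qquad x^+\sim\frac{a_2a_{3m+2}-a_1a_{3m+3}}{a_1^2}Gxwy.$$

Fix $r>r_m$, so that $\sigma_m(r)<\nu=r/4-1$. For large $k$, each of $|w/x|$, $|y/(xw)|$ and $|x^+/(xwy)|$ is at least $|G|^{\nu/\sigma_m(r)}$. The order induction of Theorem 3.2 now runs with its inequalities reversed and $\theta$ close to $0$. It gives $|x_k|\ge\theta^{r^k}$, so the $R$-order is at most $r$. $\square$

Table 1 lists the steps of the two proofs.

**Table 1.** Comparison of the proofs.

| Step | In [9] | Here |
|---|---|---|
| Error of one iteration | Symbolic Taylor expansion | Three exact identities |
| Accuracy of the parameters | Referred to [10] | Lemma 2.2 |
| Convergence | Assumed | Proved by induction |
| Order | Assumed orders, with exponents matched for the general system and again for $m=2,3,4$ | One induction for all $m$ |

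Readers comparing formulas should note two misprints in [9]. Formula (2.21) there omits the factor $2$ in $\gamma_k$, which is present in its (2.20) and (3.1). Its systems (3.34) and (3.39) omit the terms $r^3$ and $r^4$, respectively. The decimal values reported there solve the general system (3.3).

## 5. Concluding Remarks

The order of the adaptive method follows from the inequalities (3.2). Up to a factor $C^k$, each substep multiplies the errors of the current iteration by the same small quantity $h_k$. Near a simple zero, and with $\lambda_0\neq0$, this gives $R$-order at least $r_m$ for depth $m$ and $f\in C^{3m+3}$. It gives $R$-order at least $8$ for full memory and $f\in C^\infty$. These results are local and assume exact arithmetic.
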